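# Robust Data Acquisition for Reinforcement Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Hu and Zhou (2026) proposed a lazy projected subgradient algorithm for identifying an optimal policy under a fixed sampling budget. Their main guarantee says that the algorithm is consistent and that its sampling ratio attains the best worst-case decay rate up to a factor of order $1-\gamma$. We give a short, self-contained proof. It compares the iterates with the uniform allocation, and it converts the surrogate objective into a rate by one choice of dual variables. The constants are explicit, and no higher-order term is discarded. As in the original proof, the worst-case comparison uses a generative model. We show that this is necessary and prove the corresponding bound along a single trajectory. Finally, we show that the exact rate formula of the same paper fails for randomly drawn actions, and we prove a corrected formula.

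## 1. Introduction

When each interaction with a system is expensive, a learner must decide how to spread a fixed budget over states and actions. Hu, Hu and Zhou (2026), henceforth HHZ, score such an allocation by the exponential rate at which the probability of selecting a wrong policy decays. This rate is hard to optimize, so their algorithm takes occasional subgradient steps on a convex surrogate. Their main performance guarantee (HHZ, Theorem 4) states that the algorithm is robustly optimal up to a factor of $1-\gamma$.

Their proof first shows that the sampling ratio converges to the minimizers of the surrogate. It passes through their Theorems 2 and 3, their Lemmas 4–9, and five auxiliary lemmas. It also invokes Hoffman's error bound, a perturbation theorem for that bound, a visitation estimate for controlled chains, and a large deviations principle for Markov chains. In the end, however, the guarantee uses only one property of the minimizers: they are no worse than uniform sampling. We prove that property directly for the algorithm.

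### 1.1. Main Contributions

**1.1.1. A Short Proof.** Theorem 1 below is HHZ's Theorem 4 with explicit constants. Its entire proof, including the hard instance, is in Sections EC.1–EC.3, and its only probabilistic tools are the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Three observations shorten the argument.

- With a generative model, the uniform allocation is feasible at every update, so the subgradient inequality telescopes without any stability theory.
- The floor that the algorithm imposes on its iterates already makes all visit counts grow linearly.
- Dual variables inversely proportional to the sampling weights produce the surrogate at once. This replaces a four-way split of the optimality gap and two inversions of Bernstein's inequality.

**1.1.2. A Single Trajectory.** Two further results, not needed for Theorem 1, concern data collected along one trajectory. Theorem 2 bounds the rate achieved by the algorithm there. Example 2 refutes the rate formula in HHZ's Theorem 1, and Theorem 3 supplies the missing term.

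### 1.2. Literature Review

**1.2.1. Reinforcement Learning.** The algorithm, the surrogate and the optimality criterion are due to HHZ, and we know of no other proof of their guarantee. The closest earlier work is Al Marjani and Proutiere (2021), on the fixed-confidence problem, where the relative entropy is reversed. They describe the alternative models by local policy improvements, perturb the Bellman equation, and evaluate a convex bound at the uniform allocation. We use all three ideas. Our hard instance is a reduced form of HHZ's, which comes from Azar et al. (2013). Al Marjani et al. (2021) prove convergence of sampling ratios along a trajectory for a different algorithm.

**1.2.2. Ranking and Selection.** The use of error exponents to choose an allocation follows Glynn and Juneja (2004). For bandits, Ménard (2019) analyzes a gradient-based sampling rule by discarding an initial segment, applying a regret bound, and tracking the averaged weights. Our proof follows that pattern, with the regret inequality of Zinkevich (2003).

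**1.2.3. Large Deviations.** Bounding a change of mean by a relative entropy through the moment generating function is the classical transportation argument (Boucheron et al. 2013). Li et al. (2025) prove a large deviations principle for state-action-next-state frequencies, in which the action frequencies may deviate from the behavior policy. The extra term in Theorem 3 is therefore known in that setting. We prove Theorem 3 by the standard tilting and covering method (Dembo and Zeitouni 1998).

Section 2 sets up the model and the benchmark. Section 3 describes the algorithm and states the main theorem. Section 4 treats single trajectories, and Section 5 concludes. The proofs are in the Electronic Companion at the end.

## 2. The Data Acquisition Problem

This section fixes the notation and bounds the worst-case benchmark.

### 2.1. Discounted MDPs

A Markov decision process (MDP) $\mathcal M$ has a finite state space $\mathcal S$ and a set $\mathcal Z$ of $C$ state-action pairs. As in HHZ's hard instance, the available actions may depend on the state. Sampling $z=(s,a)$ returns a next state with law $P_z$ and a reward $R_z\in[0,1]$ with mean $r_z$. The discount factor is $\gamma\in[0,1)$, and we write
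$$H=\frac1{1-\gamma},\qquad \kappa=(1+\gamma)H\in[1,2H].$$
The MDP is *ergodic* if every deterministic stationary policy induces an irreducible chain.

The optimal policy $\pi^*$ is assumed unique, with value functions $V$ and $Q$. Let $\mathcal O$ be the set of pairs $(s,\pi^*(s))$, and assume $\mathcal O\ne\mathcal Z$. Each $z=(s,a)\notin\mathcal O$ has a gap $\Delta_z=V(s)-Q(z)>0$.

After $t$ samples, $N_t(z)$ is the number taken at $z$, and $\alpha(t)=(N_t(z)/t)_z$ is the sampling ratio. Given a budget $T$, the learner returns an optimal policy $\hat\pi_T$ of the empirical MDP. Let $\Omega$ be the probability simplex on $\mathcal Z$, and let $\Omega^\epsilon=\{\omega\in\Omega:\min_z\omega_z\ge\epsilon\}$. We write $\omega(s)=\sum_a\omega_{sa}$, and similarly $N_t(s)$.

### 2.2. Rate Function and Robust Optimality

An alternative model consists of a kernel $x$ and mean rewards $y\in[0,1]^{\mathcal Z}$. Let $\tilde V$ and $\tilde Q$ be the value functions of $\pi^*$ in that model, and set
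$$G(x,y)=\max_{z=(s,a)\notin\mathcal O}\big[\tilde Q(z)-\tilde V(s)\big].$$
The function $G$ is continuous. By policy improvement, $\pi^*$ is not optimal in the alternative model if $G>0$, and it is uniquely optimal if $G<0$.

With $\Lambda_z(\lambda)=\log\mathbb E e^{\lambda R_z}$, the cost of the alternative at $z$ and the rate of an allocation $\omega$ are
$$J_z=\mathrm{KL}(x_z\|P_z)+\sup_{\lambda\in\mathbb R}\{\lambda y_z-\Lambda_z(\lambda)\},\qquad
\mathcal R(\mathcal M,\omega)=\inf_{G(x,y)>0}\ \sum_z\omega_zJ_z .$$
Here $0\cdot\infty=0$, and $J_z\ge0$ is HHZ's $I_1+I_2$.

Let $\mathfrak M(\Delta_0)$ be the class of MDPs with discount factor $\gamma$, with $C$ pairs, and with all gaps at least $\Delta_0>0$. The benchmark is
$$\mathcal R^*=\inf_{\mathcal M\in\mathfrak M(\Delta_0)}\ \sup_{\omega\in\Omega}\mathcal R(\mathcal M,\omega).$$
It presumes a *generative model*, meaning that any pair can be sampled at any time.

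**Definition 1 (after HHZ).** An algorithm is *near-robustly optimal* if, almost surely on each $\mathcal M\in\mathfrak M(\Delta_0)$,

1. $\hat\pi_T=\pi^*$ for all large $T$, and
2. $\liminf_T\mathcal R(\mathcal M,\alpha(T))\ge c_0(1-\gamma)\mathcal R^*$, where $c_0>0$ is a universal constant.

The second condition concerns the rate function evaluated at the realized ratio. It does not assert that the adaptive procedure has this error exponent; see Li and Wan (2026) on the difference.

**Lemma 1.** *If $C\ge4$ and $\Delta_0\le H/9$, then $\mathcal R^*\le1000\,\Delta_0^2/(CH^3)$.*

## 3. The Algorithm and Its Guarantee

We first relate HHZ's surrogate to the rate. We then describe their algorithm and state the main theorem.

### 3.1. Surrogate for the Sampling Ratio

Define
$$v_z=\operatorname{Var}R_z+\gamma^2\operatorname{Var}_{P_z}V,\qquad
\bar v=\max_{o\in\mathcal O}\operatorname{Var}R_o+\gamma^2\max_{o\in\mathcal O}\operatorname{Var}_{P_o}V .$$
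The surrogate is the following convex function on the positive orthant:
$$F(\omega)=\max_{z\notin\mathcal O,\ o\in\mathcal O}\ \frac2{\Delta_z^2}\left(\frac{v_z}{\omega_z}+\frac{\kappa^2\bar v}{\omega_o}\right).$$
Since $0\le V\le H$, both $v_z$ and $\bar v$ are at most $(1+\gamma^2H^2)/4\le H^2/4$. Hence, for $\mathcal M\in\mathfrak M(\Delta_0)$,
$$F(\omega)\le\frac{5H^4}{2\Delta_0^2\min_z\omega_z}.\tag{1}$$

**Lemma 2.** *For $\mathcal M\in\mathfrak M(\Delta_0)$ and $\omega\in\Omega^\epsilon$, with $1/0=\infty$,*
$$\mathcal R(\mathcal M,\omega)\ge\min\left\{\frac1{2F(\omega)},\ \frac{\epsilon\Delta_0}{4H^2}\right\}.$$

### 3.2. Lazy Subgradient Algorithm

Fix a floor $\epsilon\in(0,1/C]$ and update times $t_1<t_2<\cdots$ with $t_{n+1}-t_n=\lceil cn\rceil$, where $c>0$. Let $K$ be the number of updates within the budget $T$, so that $t_n\asymp n^2$ and $K\asymp\sqrt T$. The step size is $h=K^{-1/2}$. The first $t_1$ samples are taken arbitrarily.

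Let $F_n$ be the surrogate computed from the empirical kernel, reward means and reward variances at time $t_n$. Starting from $w_0\in\Omega^\epsilon$, the $n$th update is
$$w_n=\Pi_{\mathcal W_n}(w_{n-1}-hg_n),\qquad g_n\in\partial F_n(w_{n-1}),\qquad \omega_n=\frac1n\sum_{j=1}^nw_j,$$
where $\Pi$ is Euclidean projection. If $F_n$ is undefined or $\mathcal W_n$ is empty, $w_n$ may be any point of $\Omega^\epsilon$.

Until the next update, each sample is a uniform exploration step with probability $e_n$. HHZ take $e_n$ to be a negative power of $t_n$; any deterministic sequence $e_n\to0$ will do. The other samples follow $\omega_n$, in one of two ways.

- **Generative model.** Here $\mathcal W_n=\Omega^\epsilon$, and the pair is drawn from $\omega_n$.
- **Single trajectory.** Here $\mathcal W_n=\Omega^\epsilon\cap\mathcal W(\hat P_n)$, where $\hat P_n$ is the empirical kernel at time $t_n$ and
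$$\mathcal W(x)=\Big\{\omega\in\Omega:\ \omega(s)=\sum_z\omega_zx_z(s)\text{ for all }s\Big\}$$
is the set of allocations *balanced* for $x$. In the current state $s$, action $a$ is drawn with probability $\omega_{n,sa}/\omega_n(s)$.

HHZ prove consistency along a trajectory. For the worst-case comparison, their proof passes to the generative model and drops the balance constraints. Example 1 shows that this step cannot be avoided.

### 3.3. Optimality Analysis

The step size depends on $T$, so different budgets give different runs. Our almost sure statements hold under any coupling of these runs.

**Theorem 1.** *Let $\mathcal M\in\mathfrak M(\Delta_0)$.*

*(i) With a generative model, or along a trajectory if $\mathcal M$ is ergodic, almost surely $\hat\pi_T=\pi^*$ for all large $T$.*

*(ii) With a generative model, almost surely*
$$\liminf_{T\to\infty}\mathcal R(\mathcal M,\alpha(T))\ge\min\left\{\frac{\Delta_0^2}{5CH^4},\ \frac{\epsilon\Delta_0}{4H^2}\right\}.\tag{2}$$

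*(iii) If $C\ge4$ and $\Delta_0\le\min\{\epsilon CH^2,H/9\}$, the right side of (2) is at least $(1-\gamma)\mathcal R^*/5000$. The algorithm is then near-robustly optimal.*

**Remark 1.** The bound on $\Delta_0$ makes HHZ's hard-instance regime explicit. They let $\Delta_0\downarrow0$ in their hard instance, and they assume that the two terms of $J_z$ obey their leading-order quadratic lower bounds. Under that assumption, inequality (4) below holds for every real $\lambda$. The second term in Lemma 2 and in (2) then disappears, and so does the condition $\Delta_0\le\epsilon CH^2$. Our proof thus also gives their statement under their own hypothesis, however small $\epsilon$ is.

## 4. Extensions to a Single Trajectory

This section considers one trajectory, generated first by the algorithm and then by a fixed behavior policy.

### 4.1. The Algorithm Along a Trajectory

**Example 1.** Take two states, and let every pair lead to state 2 with probability $\delta\in(0,1)$ and to state 1 otherwise. Each state has two actions, one paying $\frac12+\Delta_0$ surely and one paying a Bernoulli$(\frac12)$ reward, where $\Delta_0\le\frac14$. This MDP is ergodic and has gaps $\Delta_0$.

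Raising the Bernoulli mean at state 2 by $2\Delta_0$ makes $G>0$ and costs at most $16\Delta_0^2$. Every algorithm spends a limiting fraction $\delta$ of its time in state 2, so $\limsup_T\mathcal R(\mathcal M,\alpha(T))\le16\delta\Delta_0^2$. But $\delta$ is arbitrary, and $\mathcal R^*>0$ by Lemma 2 and (1). No algorithm confined to one trajectory can therefore satisfy Definition 1 on this class.

Along a trajectory, (2) holds with $1/C$ replaced by the smallest weight of a balanced allocation.

**Theorem 2.** *Let $\mathcal M\in\mathfrak M(\Delta_0)$ be ergodic, and let $u\in\mathcal W(P)$ satisfy $\mu:=\min_zu_z>\epsilon$. Along a trajectory, almost surely,*
$$\limsup_{T\to\infty}F(\alpha(T))\le F(u),\qquad
\liminf_{T\to\infty}\mathcal R(\mathcal M,\alpha(T))\ge\min\left\{\frac{\mu\Delta_0^2}{5H^4},\ \frac{\epsilon\Delta_0}{4H^2}\right\}.$$

HHZ choose $\epsilon$ below all coordinates of a minimizer of $F$ over $\mathcal W(P)$. Taking $u$ to be that minimizer shows that the sampling ratio is asymptotically optimal for the surrogate.

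### 4.2. Exact Decay Rate Under a Fixed Behavior Policy

Let $\pi$ be a behavior policy with full support. Its stationary state-action laws under a kernel $x$ form the set
$$\mathcal F_\pi(x)=\{\eta\in\mathcal W(x):\ \eta_{sa}=\eta(s)\pi(a|s)\text{ for all }(s,a)\}.$$
HHZ's Theorem 1 asserts that, in an ergodic MDP, $\mathbb P(\hat\pi_T\ne\pi^*)$ decays at the rate
$$\inf_{G(x,y)>0}\ \inf_{\eta\in\mathcal F_\pi(x)}\ \sum_z\eta_zJ_z.\tag{3}$$
This is false when the actions are drawn at random from $\pi$.

**Example 2.** Take one state, two actions with Bernoulli rewards of means $49/50$ and $1/50$, and $\pi=(\frac12,\frac12)$. Write $\mathrm{kl}$ for the Bernoulli relative entropy. By convexity, (3) equals
$$\inf_{y_2>y_1}\tfrac12\big[\mathrm{kl}(1-y_1,\tfrac1{50})+\mathrm{kl}(y_2,\tfrac1{50})\big]=\mathrm{kl}(\tfrac12,\tfrac1{50})=\log\tfrac{25}7 .$$
With probability $2^{-T}/2500$, the first step uses action 2 and pays 1, the second uses action 1 and pays 0, and all later steps use action 1. The empirical MDP is then well defined, and its unique optimal action is the wrong one. The true rate is thus at most $\log2<\log\frac{25}7$.

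HHZ's derivation minimizes over the conditional law of the next action while holding $\eta$ fixed, although stationarity ties the two together. In fact the action frequencies can deviate from $\pi$, at the finite cost
$$D(\eta)=\sum_{s,a}\eta_{sa}\log\frac{\eta_{sa}}{\eta(s)\pi(a|s)}.$$

To state the correction, we make explicit the regularity that their derivation uses. We assume that the reward and the next state are independent given the pair, and that $0$ and $1$ lie in the support of every reward law. We count errors only when the empirical MDP is defined: $E_T$ is the event that every pair has been sampled and $\hat\pi_T\ne\pi^*$. Only observable kernels enter, namely those with $x_z\ll P_z$ for all $z$, written $x\ll P$.

**Theorem 3.** *Let $\mathcal M$ be ergodic and satisfy these assumptions.*

*(a) If the actions are drawn at random from $\pi$, then*
$$\lim_{T\to\infty}-\frac1T\log\mathbb P(E_T)=\inf_{x\ll P,\ G(x,y)>0}\ \inf_{\eta\in\mathcal W(x)}\Big[D(\eta)+\sum_z\eta_zJ_z\Big].$$

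*(b) Suppose instead that successive visits to each state $s$ follow a fixed sequence of actions with limiting frequencies $\pi(\cdot|s)$. Then the same formula holds with $\mathcal F_\pi(x)$ in place of $\mathcal W(x)$.*

Since $D$ vanishes on $\mathcal F_\pi(x)$, part (b) is formula (3) over observable kernels. HHZ's formula thus describes a behavior policy that is implemented by a deterministic schedule.

## 5. Conclusions

Near-robust optimality of the lazy subgradient algorithm follows from a hard instance, one dual bound, and a regret comparison with uniform sampling. Convergence to an optimal allocation is not needed. Along a single trajectory, the guarantee depends on how evenly the pairs can be visited, and the exact rate of a randomized behavior policy includes the cost of atypical action frequencies.

---

# Electronic Companion: Proofs

## EC.1. Proof of Lemma 1

Let $k=\lfloor(C-1)/3\rfloor\ge C/6$. We build an MDP from $k$ copies of a gadget with at most three pairs and gap $\Delta_0$. The remaining pairs, of which there is at least one, are absorbing states with one action and zero reward.

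Each gadget will contain a pair whose alteration alone makes $G>0$ at cost at most $162\Delta_0^2/H^3$. Every allocation gives weight at most $1/k$ to one of these $k$ pairs, so $\mathcal R^*\le972\,\Delta_0^2/(CH^3)$. We bound the costs by $\mathrm{kl}(p+\delta,p)\le\delta^2/(p(1-p))$, which follows from $\log t\le t-1$.

*Case $\gamma\ge\frac12$.* The gadget has two states, $s$ and $s'$. The only action at $s'$ pays 1, stays at $s'$ with probability $p=\gamma$, and otherwise moves to an absorbing state. At $s$, one action pays 0 and moves to $s'$, so its value is $f(p)=\gamma/(1-\gamma p)$. The other stays at $s$ and pays $\gamma/(1+\gamma)+\Delta_0/H\le1$. Staying has value $f(\gamma)+\Delta_0$, so it is optimal with gap $\Delta_0$.

The function $f$ is strictly convex, and $f'(\gamma)=(\gamma H/(1+\gamma))^2\ge H^2/9$. Raising $p$ by $\delta=9\Delta_0/H^2\le1-\gamma$ therefore makes $G>0$. The cost is at most $2H\delta^2=162\Delta_0^2/H^3$.

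*Case $\gamma<\frac12$.* Now $H<2$ and $\Delta_0<\frac14$. The gadget is one absorbing state with two actions, one paying $\frac12+\Delta_0$ surely and one paying a Bernoulli$(\frac12)$ reward. Raising the Bernoulli mean by $2\Delta_0$ makes $G>0$ and costs at most $16\Delta_0^2\le128\Delta_0^2/H^3$. ∎

## EC.2. Proof of Lemma 2

Fix $(x,y)$ and $z=(s,a)\notin\mathcal O$ with $\tilde Q(z)>\tilde V(s)$. For each pair $i$, let $d_i=y_i-r_i+\gamma(x_i-P_i)^\top V$. Subtracting the two Bellman equations gives
$$\tilde Q(i)-Q(i)=d_i+\gamma x_i^\top(\tilde V-V).$$
Let $o$ maximize $|d_o|$ over $\mathcal O$. Applied on $\mathcal O$, this identity gives $\|\tilde V-V\|_\infty\le H|d_o|$. Applied at $z$, it then gives
$$\Delta_z<\big[\tilde Q(z)-Q(z)\big]-\big[\tilde V(s)-V(s)\big]\le|d_z|+\kappa|d_o|.$$

By Jensen's inequality, $\mathrm{KL}(x_i\|P_i)\ge x_i^\top\phi-\log\mathbb E_{P_i}e^{\phi}$ for every $\phi\in\mathbb R^{\mathcal S}$. Take $\phi=\lambda\gamma(V-P_i^\top V)$, and use the same $\lambda$ in the reward term of $J_i$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain, for $|\lambda|\le1/H$,
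$$J_i\ge\lambda d_i-\log\mathbb E e^{\lambda(R_i-r_i)}-\log\mathbb E_{P_i}e^{\phi}\ge\lambda d_i-\lambda^2v_i.\tag{4}$$

Let $\tau=\min\{1/F(\omega),\ \epsilon\Delta_0/(2H^2)\}$. Apply (4) at $z$ with $\lambda=\pm\tau/(\Delta_z\omega_z)$ and at $o$ with $\lambda=\pm\kappa\tau/(\Delta_z\omega_o)$, matching the signs of $d_z$ and $d_o$. Both choices satisfy $|\lambda|\le\kappa\tau/(\Delta_0\epsilon)\le1/H$. Because $v_o\le\bar v$,
$$\sum_i\omega_iJ_i\ge\frac{\tau}{\Delta_z}\big(|d_z|+\kappa|d_o|\big)-\frac{\tau^2}{\Delta_z^2}\left(\frac{v_z}{\omega_z}+\frac{\kappa^2v_o}{\omega_o}\right)\ge\tau-\frac{\tau^2F(\omega)}2\ge\frac\tau2 .$$
Taking the infimum over $(x,y)$ proves the lemma. ∎

## EC.3. Proof of Theorem 1

Let $m=\lceil K^{9/10}\rceil$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $T\to\infty$. They may depend on $\mathcal M$ and on the parameters of the algorithm, but they are uniform in the time and update indices.

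**Step 1: Estimation.** Let $z_t$, $R_t$ and $s'_t$ be the pair, reward and next state at time $t$. Let $q_t$ be the conditional law of $z_t$ given the past, which along a trajectory includes the current state. Consider the finitely many martingales with increments
$$\mathbb 1\{z_t=z\}-q_t(z)\qquad\text{and}\qquad\mathbb 1\{z_t=z\}\big(f(R_t,s'_t)-\mathbb E_zf\big),\tag{5}$$
where $f$ is the reward, its square, or the indicator of a next state, and $\mathbb E_zf$ is its mean at $z$.

The increments are bounded by 1, so the Azuma–Hoeffding inequality gives $\mathbb P(|M_t|>b)\le2e^{-b^2/(2t)}$ for each such martingale $M$. Hence
$$\mathbb P\Big(\max_{t\le T}|M_t|>T^{3/5}\Big)\le2T\exp(-T^{1/5}/2),$$
which is summable in $T$. By the Borel–Cantelli lemma, almost surely, for all large $T$, all these martingales stay within $T^{3/5}$ throughout the run. The rest of the proof is deterministic.

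With a generative model, $q_t(z)\ge\epsilon/2$ after a bounded number of steps. Thus, for some $c_1>0$,
$$N_t(z)\ge c_1t-O(T^{3/5})\qquad\text{for all }z\text{ and }t\le T.\tag{6}$$
Along a trajectory, each action has probability at least $\epsilon/2$ after a bounded number of steps, so
$$N_t(s,a)\ge\tfrac\epsilon2N_t(s)-O(T^{3/5}),\qquad N_t(s')\ge P_{sa}(s')N_t(s,a)-O(T^{3/5}).$$
Some state has $N_t(s)\ge t/|\mathcal S|$, and by ergodicity every state is reachable from it in fewer than $|\mathcal S|$ steps. Chaining the two inequalities gives (6) again.

For $t\ge t_m\asymp T^{9/10}$, it follows that all empirical transition probabilities and first and second reward moments are within
$$O(T^{3/5}/t)=o(1)\tag{7}$$
of their true values. Since $G(P,r)<0$ and $G$ is continuous, $\pi^*$ is the unique empirical optimal policy at all these times. This proves (i).

The gaps and variances are also continuous in these parameters. Hence, for $m<j\le K$,
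$$\sup_{\Omega^\epsilon}|F_j-F|=o(1),\qquad\|g_j\|=O(1).$$

**Step 2: Comparison with uniform sampling.** Assume a generative model, and let $u$ be the uniform allocation. It lies in $\mathcal W_j=\Omega^\epsilon$. For $j>m$, nonexpansiveness of the projection and the subgradient inequality give
$$\|w_j-u\|^2\le\|w_{j-1}-u\|^2-2h\big[F_j(w_{j-1})-F_j(u)\big]+h^2\|g_j\|^2.\tag{8}$$
By Step 1,
$$F(w_{j-1})\le F(u)+\frac{\|w_{j-1}-u\|^2-\|w_j-u\|^2}{2h}+o(1).$$
Sum over $m<j\le n$. The telescoping terms contribute at most $1/h\le m$. At most $m$ of the iterates $w_1,\dots,w_n$ are left out, and $F$ is bounded on $\Omega^\epsilon$. By convexity,
$$F(\omega_n)\le\frac1n\sum_{j=1}^nF(w_j)\le F(u)+o(1)+O(m/n)\qquad(1\le n\le K).$$

Let $\bar\omega\in\Omega^\epsilon$ be the average, over $t_1<t\le T$, of the allocation $\omega_n$ in force at time $t$. Each $\omega_n$ is in force for $O(n)$ steps, and $mK=o(T)$. By convexity again,
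$$F(\bar\omega)\le F(u)+o(1)+O(mK/T)=F(u)+o(1).\tag{9}$$

**Step 3: The rate.** The first martingale in (5), together with $e_n\to0$, gives
$$\alpha(T)=\bar\omega+o(1).\tag{10}$$
Since $\bar\omega\in\Omega^\epsilon$, we have $\alpha(T)\ge(1-o(1))\bar\omega$ in every coordinate. The costs $J_z$ are nonnegative, so
$$\mathcal R(\mathcal M,\alpha(T))\ge(1-o(1))\,\mathcal R(\mathcal M,\bar\omega).$$
Apply Lemma 2 at $\bar\omega$, then (9), then (1) with $\min_zu_z=1/C$. This proves (ii).

If $\Delta_0\le\epsilon CH^2$, the minimum in (2) is its first term. By Lemma 1, that term is at least $\mathcal R^*/(5000H)$. This proves (iii). ∎

## EC.4. Proof of Theorem 2

Step 1 of Section EC.3 already covers trajectories. It suffices to prove (9), for the present $u$, and (10). Both conclusions then follow from the continuity of $F$ and the argument of Step 3.

**Proof of (9).** The allocation $u$ is the stationary state-action law of the policy $u_{sa}/u(s)$ under $P$. Let $u_j$ be the stationary law of the same policy under $\hat P_j$. By Cramer's rule, the stationary law is a Lipschitz function of the transition matrix near an irreducible one. So (7) gives
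$$\delta_j:=\|u_j-u\|=O(T^{3/5}/j^2)=o(1)\qquad(j>m).$$
Since $\mu>\epsilon$, we have $u_j\in\mathcal W_j$ for large $T$. For every vector $w$, therefore,
$$\|\Pi_{\mathcal W_j}w-u\|\le\|w-u_j\|+\delta_j\le\|w-u\|+2\delta_j.$$
Thus (8) holds with an additional term $O(\delta_j)$. These terms add $O(h^{-1}\sum_{j>m}\delta_j)=O(K^{4/5})=O(m)$ to the sum in Step 2, and (9) follows as before.

**Proof of (10).** Discard the first $\lceil T^{19/20}\rceil$ steps. Cut the rest into blocks of length $\lceil T^{4/5}\rceil$, discarding an incomplete last block. Fix a block, let $\omega=\omega_n$ be the allocation in force at its start, and let $\beta$ be the empirical distribution of the pairs in it. The index $n$ is at least of order $T^{19/40}$, so $m/n=o(1)$.

By (7), each $w_j$ with $j>m$ is balanced for $P$ up to $o(1)$. Hence so is $\omega$. The block contains $O(T^{4/5}/n+1)$ updates, each of which moves the allocation by $O(1/n)$. The allocation is therefore $\omega+o(1)$ throughout the block. The bounds on the martingales (5), taken at the two ends of the block, now give
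$$\beta_{sa}=\beta(s)\frac{\omega_{sa}}{\omega(s)}+o(1),\qquad\beta(s)=\sum_z\beta_zP_z(s)+o(1).$$

So $\beta$ and $\omega$ both solve, up to $o(1)$, the stationarity equations of the policy induced by $\omega$. It follows that $\beta-\omega=o(1)$ uniformly over blocks. Otherwise, by compactness of $\Omega\times\Omega^\epsilon$, some policy with full support would have two stationary laws, contradicting irreducibility. Averaging over the blocks gives (10). ∎

## EC.5. Proof of Theorem 3

Let $\mathcal X$ be the compact set of triples $\zeta=(\eta,x,y)$ with $\eta\in\Omega$, $x\ll P$ and $y\in[0,1]^{\mathcal Z}$. Write $I(\zeta)=D(\eta)+\sum_z\eta_zJ_z$.

Call $\zeta$ *feasible* if $\eta\in\mathcal W(x)$ in case (a), or $\eta\in\mathcal F_\pi(x)$ in case (b). Let $\mathcal K$ be the compact set of feasible triples with $G\ge0$. Let $\mathcal K^\circ$ be the subset on which $G>0$, $\eta$ is positive, $x$ has the same support as $P$, and $y\in(0,1)^{\mathcal Z}$. The claimed rate lies between $\inf_{\mathcal K}I$ and $\inf_{\mathcal K^\circ}I$. We show that the lower and upper limits of $-T^{-1}\log\mathbb P(E_T)$ do too, and that the two infima agree.

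Let $\zeta_T\in\mathcal X$ consist of $\alpha(T)$ and the empirical kernel and mean rewards, with the true values at unsampled pairs. A *tilt* $\theta=(\sigma,p,\lambda)$ consists of a policy $\sigma$ with full support, a kernel $p$ with the same support as $P$, and a vector $\lambda\in\mathbb R^{\mathcal Z}$. Under $\mathbb P_\theta$, actions follow $\sigma$, transitions follow $p$, and the reward law at $z$ is reweighted by $e^{\lambda_zR-\Lambda_z(\lambda_z)}$. In case (b) we keep the schedule and set $\sigma=\pi$.

On the first $T$ steps, $d\mathbb P_\theta/d\mathbb P=e^{T\ell_\theta(\zeta_T)}$, where
$$\ell_\theta(\zeta)=\sum_{z=(s,a)}\eta_z\Big[\log\frac{\sigma(a|s)}{\pi(a|s)}+\sum_{s':P_z(s')>0}x_z(s')\log\frac{p_z(s')}{P_z(s')}+\lambda_zy_z-\Lambda_z(\lambda_z)\Big].$$
Each $\ell_\theta$ is continuous on $\mathcal X$. By Gibbs' inequality and the definition of $J_z$, we have $\sup_\theta\ell_\theta=I$ on feasible triples.

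**Step 1: Upper bound on the probability.** Let $b<\inf_{\mathcal K}I$. Finitely many open sets $\{\ell_\theta>b\}$ cover $\mathcal K$. By Markov's inequality, each contains $\zeta_T$ with probability at most $e^{-Tb}$.

On $E_T$ the empirical model has $G\ge0$. Every path satisfies the balance equations up to $1/T$ and, in case (b), the frequency constraints up to a uniform $o(1)$. So the values of $\zeta_T$ on $E_T$ can accumulate only in $\mathcal K$ as $T\to\infty$. For large $T$ they all lie in the cover, and therefore $\mathbb P(E_T)=O(e^{-Tb})$.

**Step 2: Lower bound on the probability.** Let $\zeta\in\mathcal K^\circ$. Choose $\sigma(a|s)=\eta_{sa}/\eta(s)$, $p=x$, and $\lambda_z$ with $\Lambda_z'(\lambda_z)=y_z$. This is possible because the support assumption makes $\Lambda'_z$ map $\mathbb R$ onto $(0,1)$. Then $\ell_\theta(\zeta)=I(\zeta)$.

Under $\mathbb P_\theta$, the martingales corresponding to (5) are almost surely $o(T)$. Every limit point of $\alpha(T)$ thus lies in $\mathcal F_\sigma(x)$, which equals $\{\eta\}$ by irreducibility. Since $\eta$ is positive, the same martingales give $\zeta_T\to\zeta$. For any $\delta>0$, the event $E_T\cap\{\ell_\theta(\zeta_T)\le I(\zeta)+\delta\}$ therefore has $\mathbb P_\theta$-probability tending to 1. Hence
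$$\mathbb P(E_T)\ge(1-o(1))\,e^{-T(I(\zeta)+\delta)}.$$

**Step 3: The infima agree.** Let $\zeta\in\mathcal K$ with $I(\zeta)<\infty$, and let $z=(s,a)$ attain the maximum in $G$. For fixed $x$, the difference $\tilde Q(z)-\tilde V(s)$ is linear in $y$. It equals $\frac12$ at the vector $y^\circ$ that is $\frac34$ at $z$ and $\frac14$ elsewhere. Moving $y$ slightly toward $y^\circ$ therefore gives $G>0$ and $y\in(0,1)^{\mathcal Z}$. As $I$ is convex in $y$ and finite at $y^\circ$, the increase in $I$ can be made arbitrarily small. Fix this new $y$.

Choose a kernel $x'$ with the same support as $P$, so close to $x$ that $G>0$ for every kernel whose rows lie on the segments $[x_i,x'_i]$. Let $\eta'$ be the unique element of $\mathcal F_\pi(x')$, which is positive. For $\delta\in(0,1)$, define $\eta^\delta$ and $x^\delta$ by
$$\eta^\delta=(1-\delta)\eta+\delta\eta',\qquad\eta_i^\delta x_i^\delta=(1-\delta)\eta_ix_i+\delta\eta'_ix'_i .$$
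The feasibility constraints are linear in the flows $\eta_ix_i$, so $(\eta^\delta,x^\delta,y)\in\mathcal K^\circ$.

As $\delta\to0$, we have $\eta^\delta\to\eta$, and $x_i^\delta\to x_i$ whenever $\eta_i>0$. The function $D$ is continuous, and $\mathrm{KL}(\cdot\|P_i)$ is bounded and continuous on $\{x_i\ll P_i\}$. Hence $I(\eta^\delta,x^\delta,y)\to I(\eta,x,y)$, and $\inf_{\mathcal K^\circ}I=\inf_{\mathcal K}I$. ∎
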